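# How far can Generalized Cross Validation for wavelet thresholding be improved? Sharp second-order bounds for sparse signals

Claude

*Autonomous unpublished manuscript*

**keywords:** Noise reduction, wavelets, Cross Validation, thresholding, unknown variance, lower bounds

## Abstract

A soft threshold for $N$ wavelet coefficients in Gaussian white noise often has to be chosen without the noise variance $\sigma^2$. Generalized Cross Validation (GCV) does this, and for sparse signals it is known to be optimal to first order. We determine the next term, both for GCV and for the best possible rule.

Let $\rho\sigma^2$ be the expected mean square error of the best fixed threshold. Suppose that $\rho\to0$ and $N\to\infty$, while $\rho$ exceeds $N^{-1/4}$ by a suitable logarithmic factor. If GCV must remove at least a fixed positive fraction of the coefficients, its worst-case excess error is $(\frac8{27}+o(1))\,\sigma^2\rho^3\log(1/\rho)$. No rule that selects a soft threshold from the data alone has a worst-case constant below $\frac29$. This constant is attained by replacing the GCV denominator $(1-m)^2$ with $(1-\frac23m)^3$, where $m\le0.3$ is the fraction of surviving coefficients. With a smoothed version of $m$, the range extends from $N^{-1/4}$ to $N^{-1/3}$.

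In this regime the worst-case excess error of GCV can therefore be reduced by a factor $4/3$, and by no more.

## 1 Introduction

Wavelet shrinkage removes noise by setting small coefficients to zero and shrinking the others [6]. Its quality depends on one parameter, the threshold. When the noise variance is known, good choices are available. Donoho and Johnstone [7] use Stein's unbiased risk estimate [15], whose uniform error is of order $N^{-1/2}$ up to logarithms. Jiang and Zhang [11] use the false discovery rate, and show that the ratio of their risk to that of the best fixed threshold tends to one over a wide range of sparse signals.

In practice the variance is often unknown. Weyrich and Warhola [17] therefore applied the GCV criterion of Craven and Wahba [5] to thresholding. Jansen, Malfait and Bultheel [10] justified this for signals with a bounded number of significant coefficients. Their argument concerns the expected criterion, and bounds the relative loss of efficiency by a quantity at least as large as the expected fraction of surviving coefficients. Jansen [9] refined this result and studied the criterion near the zero threshold. For other estimators with unknown variance, oracle inequalities and minimax rates are given in [1, 4].

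These results do not say how much must be lost by not knowing the variance. Nor do they single out the denominator $(1-m)^2$. Every denominator of the form $1-2m+O(m^2)$ is an equally natural candidate, and in kernel regression such criteria are known to be equivalent to first order [8, 14].

In this text we answer both questions for sparse signals in Gaussian white noise. Let $\rho\sigma^2$ be the smallest expected mean square error of a fixed soft threshold. In the range stated in the abstract, the worst-case excess over this minimum is $(\kappa+o(1))\sigma^2\rho^3\log(1/\rho)$, with the following constants.

| Rule | Denominator | $\kappa$ |
|---|---|---|
| AIC, FPE, Rice | $e^{-2m}$, $\frac{1-m}{1+m}$, $1-2m$ | $2$ |
| GCV | $(1-m)^2$ | $8/27$ |
| cubic criterion | $(1-\frac23m)^3$ | $2/9$ |
| any threshold rule without $\sigma$ | | $\ge 2/9$ |

Each criterion is minimised subject to an upper bound on $m$, given in Section 4. We also prove that the constant $8/27$ of GCV can only be lowered at the expense of exactly sparse signals. For the deterministic threshold analysed in [10], we obtain the sharp ratio $1+(\frac8{27}+o(1))\rho^2\log(1/\rho)$ as $\rho\to0$, with no condition on $N$.

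The lower bound uses the familiar fact that a Gaussian component of the signal cannot be told apart from the noise [3, 12]. It trades off the errors in two models, in the spirit of Brown and Low [2]. To our knowledge, the rate, the constants and the cubic criterion are new.

Section 2 fixes the notation. Section 3 studies the error function near its minimum. Section 4 defines the criteria and Section 5 controls their random fluctuations. The excess error is computed in Section 6, and the lower bound is proved in Section 7. Sections 8 and 9 comment on computation and on the limits of the results.

## 2 Notations and problem

We work in an orthogonal wavelet basis, where the data are
$$w_i=v_i+\omega_i,\qquad i=1,\dots,N .$$
The signal $v$ is deterministic and the $\omega_i$ are independent $\mathcal N(0,\sigma^2)$. Soft thresholding gives $w_{\delta i}=\operatorname{sgn}(w_i)(|w_i|-\delta)_+$. Put
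$$R(\delta)=\frac1N\|w_\delta-v\|^2,\qquad T(\delta)=\frac1N\|w_\delta-w\|^2,\qquad m(\delta)=\frac1N\#\{i:|w_i|>\delta\}.$$
Their expectations are $\bar R$, $\bar T$ and $\mu$. Stein's identity [15, 10] reads
$$\bar R=\bar T-\sigma^2+2\sigma^2\mu. \tag{1}$$

Let $\delta^*\in[0,\infty]$ minimise $\bar R$. We measure sparsity by
$$\rho=\bar R(\delta^*)/\sigma^2 .$$
A small $\rho$ does not require any coefficient to vanish. A *rule* is a measurable function $\hat\delta(w)\in[0,\infty]$. It may depend on $N$, but not on $v$ or $\sigma$. Its *excess error* is
$$\mathcal E=\mathrm ER(\hat\delta)/\sigma^2-\rho .$$

The criteria below are scale equivariant, so we take $\sigma=1$ until Section 7. The letters $c,C$ denote positive constants. The letter $\Lambda$ denotes a quantity bounded by a constant times an absolute power of $\log N$. All three may change from line to line.

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Let $V$ be uniformly distributed over $v_1,\dots,v_N$, let $Z$ be an independent standard normal variable, and put $\nu(s)=\mathrm P(|V|>s)$. Then $p=-\mu'$ is the density of $|V+Z|$, and
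$$\bar T'=2\delta\mu,\qquad \bar R'=2(\delta\mu-p). \tag{2}$$

For the zero signal we write $R_0,\mu_0$ instead of $\bar R,\mu$. With $I_j(\delta)=\int_0^\infty s^je^{-\delta s-s^2/2}\,ds$ and $Q=I_1$,
$$\mu_0=2\varphi I_0,\qquad R_0=2\varphi I_2\le e^{-\delta^2/2},\qquad R_0'=-4\varphi Q .$$
Here $I_j\asymp(1+\delta)^{-j-1}$, and $I_j\sim j!\,\delta^{-j-1}$ as $\delta\to\infty$.

We also use standard facts on the risk of a single coefficient $x\ge0$ (see [6]). Its derivative in $x$ is $2x\,\mathrm P(|x+Z|\le\delta)$. The risk thus increases with $x$, and is at most $\min(R_0(\delta)+x^2,\,1+\delta^2)$. For $\delta\ge1$ it is at least $c\min(x^2,1)$.

## 3 The mean-square error function

### 3.1 Another expression for the derivative

It is known that $\bar R$ has a single local minimum [13]. We need a quantitative form of this fact.

**Lemma 1** *Let $A(\delta)=\int_0^\infty\nu(s)\,s\cosh(\delta s)\,e^{-s^2/2}ds$. Then*
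$$\bar R'=4\varphi\,(A-Q),\qquad \mu-\mu_0=2\varphi(\delta)\int_0^\infty\nu(s)\sinh(\delta s)\,e^{-s^2/2}ds. \tag{3}$$

**Proof:** For a single coefficient $x\ge0$ we have $\mu=\bar\Phi(\delta-x)+\bar\Phi(\delta+x)$. Differentiation in $x$ gives
$$\partial_x\mu=2\varphi(\delta)\sinh(\delta x)e^{-x^2/2},\qquad \partial_x(\delta\mu-p)=2\varphi(\delta)\,x\cosh(\delta x)e^{-x^2/2}.$$
Integrate from $0$ to $|v_i|$ and average over $i$. $\square$

For $v\ne0$, the function $A$ is increasing and log-convex, while $Q$ decreases to zero. Hence $\delta^*$ is the unique solution of $A=Q$. For $v=0$ we have $\delta^*=\infty$. From (2), (3) and $I_1\le I_0$ we also get
$$p\le(1+\delta)\mu. \tag{4}$$

Put $U(\delta)=\mathrm E[V(V+Z);\,|V+Z|\le\delta]$. This is nonnegative, because $\varphi(y-x)\ge\varphi(y+x)$ for $x,y\ge0$. Integration by parts gives
$$\mathrm E[(V+Z)^2;\,|V+Z|\le\delta]=U+1-\mu-\delta p. \tag{5}$$
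With (1) and (2) this becomes $\bar R=\mu+U+\delta\bar R'/2$, so
$$\rho=\mu(\delta^*)+U(\delta^*)\ge\mu(\delta^*). \tag{6}$$

### 3.2 Behaviour for sparse signals

From now on we consider a sequence of signals and numbers $r\to0$ with $\rho\le r$. We set
$$L=2\log(1/r),\qquad \delta_0=\min(\delta^*,2\sqrt L),\qquad a=\mu(\delta_0),\qquad X(\delta)=\bar R(\delta)-\rho+r^3 .$$
Since $R_0(\delta^*)\le r$, we have $\delta_0\ge(1-o(1))\sqrt L$. In particular $\delta^*\ge1$, and so $\mathrm E\min(V^2,1)\le Cr$.

Splitting the integrals in Lemma 1 at $s=1$ gives
$$A(\delta)\le Cr(1+\delta)e^{\delta^2/2},\qquad \mu-\mu_0\le2\varphi(\delta)\big(A(\delta)+Cre^\delta\big). \tag{7}$$
For a single coefficient $x$, the function $\mu$ is bounded and even in $x$, with a bounded second derivative. Therefore also $0\le\mu-\mu_0\le Cr$.

On $[0,\delta_0]$ we have $A\le Q(\delta_0)\le C/L$. By (7),
$$\mu\sim\mu_0\quad\text{uniformly on }[0,\delta_0]. \tag{8}$$
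If $\delta_0<\delta^*$, this gives $a\le r^4$, and (3) gives $\bar R(\delta_0)-\rho\le R_0(\delta_0)\le r^4$. In all cases, by (6),
$$a\le\rho+r^4,\qquad \bar R(\delta_0)\le\rho+r^4. \tag{9}$$

**Lemma 2** *For all $\delta\ge0$, with $d=\mu(\delta)-a$ and $X=X(\delta)$,*
$$X\ge c\,\max(a,\mu(\delta))\,\min\big((\delta-\delta_0)^2,1/L\big), \tag{10}$$
$$d^2\le CL(a+|d|)X,\qquad |d|\le C\big(\sqrt{LaX}+LX\big). \tag{11}$$

**Proof:** By (7), $A(0)\le Cr\le e^{-L/4}Q(\delta_0)$. We have $A(\delta_0)\le Q(\delta_0)$, with equality if $\delta_0=\delta^*$. Since $A$ is log-convex, $Q$ decreases and $\delta_0\le2\sqrt L$, it follows that
$$A(x)/Q(x)\le e^{-(\delta_0-x)\sqrt L/8}\quad(x\le\delta_0),\qquad A(x)/Q(x)\ge e^{(x-\delta_0)\sqrt L/8}\quad(x\ge\delta_0=\delta^*).$$
In both cases $|\bar R'(x)|\ge c\,\varphi(x)Q(x)\min(1,\sqrt L\,|x-\delta_0|)$.

Let $s=\frac12\min(|\delta-\delta_0|,L^{-1/2})$. If $\delta<\delta_0$, integrate over $[\delta,\delta+s]$. If $\delta>\delta_0=\delta^*$, integrate over $[\delta_0+s,\delta_0+2s]$. On the interval used, $|x-\delta_0|\ge s$, and (8) gives $\varphi(x)Q(x)\ge c\max(a,\mu(\delta))/\sqrt L$. This proves (10) in these two cases. If $\delta>\delta_0$ and $\delta_0<\delta^*$, then (10) follows from $\mu(\delta)\le a\le r^4\le X$.

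Finally, (4) gives $|d|\le C\max(a,\mu(\delta))\min(1,\sqrt L\,|\delta-\delta_0|)$. Squaring and using (10) gives the first part of (11), which implies the second. $\square$

When $a$ is comparable to $r$, the shape of the minimum is the same for all signals.

**Lemma 3** *Suppose that $a/r$ is bounded away from zero. Then $\delta_0=\delta^*\sim\sqrt L$, and uniformly for $t=o(L^{-1/2})$,*
$$\bar R(\delta_0+t)-\rho=(1+o(1))\,at^2,\qquad \mu(\delta_0+t)-a=-(1+o(1))\,a\sqrt L\,t .$$

**Proof:** We have $a>r^4$, so $\delta_0=\delta^*$. By (8), $2\varphi(\delta_0)/\delta_0\sim a\asymp r$. Hence $\delta_0\sim\sqrt L$ and $e^{\delta_0^2/2}\asymp1/(r\sqrt L)$.

Consider the convex function $G(t)=\log A(\delta_0+t)-\delta_0t$. By (7), $G\le C$ on $[-2,2]$. Also $G(0)=\log Q(\delta_0)\ge-C\log L$. Convexity gives $G=O(\log L)$ on $[-2,2]$, and then $G'=O(\log L)$ on $[-1,1]$.

Since $(\log Q)'=O(1)$, we obtain $A/Q-1=(1+o(1))\sqrt L\,t$ at $\delta_0+t$. At the same point $4\varphi Q\sim2a/\sqrt L$, so $\bar R'=(2+o(1))at$. By (4) we have $\mu\sim a$ there, and (2) gives $p\sim a\sqrt L$. Integration completes the proof. $\square$

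### 3.3 A family of test signals

Every ratio $a/\rho\in(0,1]$ occurs.

**Lemma 4** *Fix $\alpha\in(0,1]$. Let $q\to0$ with $Nq/\log(1/q)\to\infty$. Take $N_1=\lceil\alpha Nq/(2\log(1/q))\rceil$ coefficients equal to some $H\ge N/2$, and all others equal to $\sqrt{(1-\alpha)q}$. Then $\rho\sim q$ and $\mu(\delta^*)\sim\alpha q$.*

**Proof:** Take $r=2q$. The single-coefficient bounds give $\rho\le\bar R(\sqrt L)\le(1+o(1))q$, so Section 3.2 applies. For $\delta\asymp\sqrt L$,
$$A(\delta)=(1+o(1))\,\frac{N_1}N\,\frac{\delta}{2\varphi(\delta)}+O(q).$$
This exceeds $Q$ at $2\sqrt L$, so $\delta_0=\delta^*$. The equation $A=Q$ and (8) give
$$a\sim\frac{2\varphi(\delta^*)}{\delta^*}\sim\frac{N_1}N\,\delta^{*2}.$$
This forces $\delta^{*2}\sim L$ and $a\sim\alpha q$.

The small coefficients contribute $(1-\alpha+o(1))q$ to $U(\delta^*)$. The large ones contribute at most $H\delta^*\bar\Phi(H-\delta^*)=o(q)$. Now use (6). $\square$

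We call the signal with $\alpha=1$ and $H=N$ the *spike signal* of level $q$. It is exactly sparse.

## 4 A family of criteria

### 4.1 Definition

Fix $u_0\in(0,1)$, and call $\delta$ *admissible* if $m(\delta)\le u_0$. Let $g\in C^2[0,u_0]$ be positive, with $g(0)=1$ and $g'(0)=-2$. The rule associated with $g$ is any measurable minimiser of
$$T(\delta)/g(m(\delta)) \tag{12}$$
over the admissible thresholds. GCV corresponds to $g(u)=(1-u)^2$. The parameter that will matter is
$$\gamma=g''(0)/2 .$$

We need a condition that keeps the rule away from small thresholds. Let $\theta(u)$ be the value of $R_0/\mu_0^2$ at the threshold where $\mu_0=u$. We assume throughout that
$$\Gamma:=\tfrac12\max\Big(0,\max_{[0,u_0]}g''\Big)<\theta(u_0). \tag{13}$$

**Lemma 5** *The ratio $R_0/\mu_0^2$ increases strictly from $1$ to $\infty$ on $[0,\infty)$.*

**Proof:** The limits follow from Section 2. The logarithmic derivative is $2(I_2-I_0I_1)/(I_0I_2)$. From $I_1=1-\delta I_0$ and $I_2=I_0-\delta I_1$ we get $I_2-I_0I_1=\delta(I_0I_2-I_1^2)$. This is positive for $\delta>0$ by the Cauchy–Schwarz inequality. $\square$

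So (13) holds for every $g$ once $u_0$ is small enough. For GCV we have $\gamma=\Gamma=1$, and every $u_0<1$ is allowed. For the *cubic criterion*
$$g(u)=(1-\tfrac23u)^3$$
we have $\gamma=\Gamma=4/3$. Here $u_0=0.3$ is allowed, since $\mu_0(1)>0.31$ and $R_0(1)/\mu_0(1)^2>1.49$.

### 4.2 A smoothed count

The jumps of $m$ limit the range in which we can control (12). To extend it, put
$$k=\lceil\log N\rceil,\qquad \delta_1=\log^2N,\qquad h=\delta_1^{-2}.$$
We use the Legendre kernel $K(s)=\sum_{j<k}(j+\frac12)P_j(0)P_j(s)$; see [16]. Integration against $K$ over $[-1,1]$ evaluates polynomials of degree below $k$ at zero. On this interval $|K|\le k^2$ and $|K'|\le k^4$. Define
$$m^\circ(\delta)=\int_{-1}^1K(s)\,m\big(\delta(1+hs)\big)\,ds,$$
and let $\tilde m(\delta)$ be the point of $[0,u_0]$ nearest to $m^\circ(\delta)$.

The *smoothed rule* minimises $T/g(\tilde m)$ over the same admissible thresholds. It does not use $\sigma$ either. We call (12) the *plain rule*.

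## 5 The effect of the noise on the criteria

In this section $N\to\infty$, and $B$ is a sufficiently large absolute constant. We assume that $r\ge N^{-1/3}\log^BN$, so in particular $L\le\log N$.

**Lemma 6** *There is an event $\Omega$ of probability at least $1-N^{-10}$ on which $\max_i|\omega_i|\le5\sqrt{\log N}$ and the following holds. For every interval $I\subset[0,\infty)$, the averages*
$$\frac1N\sum_i1\{|w_i|\in I\},\qquad \frac1N\sum_i\omega_i\operatorname{sgn}(w_i)\,1\{|w_i|\in I\}$$
*are within $\epsilon\sqrt{\mathrm P(|V+Z|\in I)}+\epsilon^2$ of their means, where $\epsilon=CN^{-1/2}\log N$.*

**Proof:** The bound on the maximum fails with probability at most $N^{-11}$. Truncating the weights $\omega_i$ at that level changes the second mean by at most $N^{-12}$.

Divide $[0,\infty)$ into $N$ cells that each have probability $1/N$ for $|V+Z|$. Apply Bernstein's inequality to the at most $N^2$ unions of consecutive cells. For a union of probability $P$, both deviations are at most $C(\log N\sqrt{P/N}+N^{-1}\log^{3/2}N)$, except with probability $N^{-14}$.

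A general interval consists of such a union and parts of two cells. Each cell contains at most $C\log N$ observations, by the bound just proved, so these parts contribute $O(N^{-1}\log^{3/2}N)$. $\square$

On $\Omega$, the thresholds $\delta_0$ and $\delta_1$ are admissible. Every admissible threshold satisfies
$$\mu_0(\delta)\le\mu(\delta)\le u_0+o(1), \tag{14}$$
and is therefore bounded away from zero. All estimates on $\Omega$ below are uniform over $\Omega$.

**Lemma 7** *On $\Omega$, the relation*
$$Y(\delta)-Y(\delta_0)=\bar Y(\delta)-\bar Y(\delta_0)+o(X(\delta)) \tag{15}$$
*holds uniformly in each of these cases:*

1. *$Y=R$ or $Y=T$, and $0\le\delta\le\delta_1$;*
2. *$Y=\tilde m$, $\bar Y=\mu$, and $\delta\le\delta_1$ is admissible;*
3. *$Y=m$, $\bar Y=\mu$, $\delta\le\delta_1$, provided that $r\ge N^{-1/4}\log^BN$.*

*Moreover, $T-\bar T$, $m-\mu$ and $\tilde m-\mu$ are $o(r)$ at admissible $\delta\le\delta_1$.*

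**Proof:** *Case 1.* Almost everywhere,
$$T'=2\delta m,\qquad R'=\frac2N\sum_i\big(\delta-\omega_i\operatorname{sgn}w_i\big)1\{|w_i|>\delta\}. \tag{16}$$
By Lemma 6, on $[0,\delta_1]$,
$$|Y'-\bar Y'|\le\Lambda\big(\sqrt{\mu/N}+1/N\big). \tag{17}$$
By (10), $\max(a,\mu(\delta))(\delta-\delta_0)^2\le CL\delta_1^2X$. So the integral of (17) between $\delta_0$ and $\delta$ is at most $\Lambda(\sqrt{X/N}+1/N)$. This is $o(X)$, because $NX\ge Nr^3\ge\log^{3B}N$.

*Case 2.* We first treat $m^\circ$. For $\delta\le\delta_1$, the functions $\mu(\delta(1+hs))$ and $(1+hs)\,p(\delta(1+hs))$ are entire in $s$. They are bounded by $C$ for $|s|\le\delta_1$, since the argument then has imaginary part at most one. On $[-1,1]$ they are thus within $C\delta_1^{-k}$ of their Taylor polynomials of degree $k-1$. Consequently $\mathrm Em^\circ-\mu$ and its derivative are at most $Ck^2\delta_1^{-k}\le1/N$ in absolute value.

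The random part is
$$m^\circ(\delta)-\mathrm Em^\circ(\delta)=\frac1{h\delta}\int_{\delta(1-h)}^{\delta(1+h)}K\Big(\frac{x/\delta-1}h\Big)(m-\mu)(x)\,dx .$$
For $\delta$ bounded away from zero, this expression and its derivative are bounded by $\Lambda$ times the supremum of $|m-\mu|$ over the interval of integration. By (4), $\mu\le C\mu(\delta)$ on that interval. So the right side of (17) bounds both $m^\circ-\mu$ and its derivative, and (15) follows for $m^\circ$ as in Case 1.

It remains to pass to $\tilde m$. The last bound gives $m^\circ\ge-\Lambda/N$, so clipping at zero costs $o(X)$. Clipping at $u_0$ occurs at an admissible threshold only if $\mu(\delta)=u_0+o(1)$. It then costs $o(1)$, while $X\ge R_0(\delta)-r\ge c$.

*Case 3.* By Lemma 6 and (11), the error is at most
$$\epsilon\sqrt{|d|}+\epsilon^2\le\Lambda\big((rX/N^2)^{1/4}+\sqrt{X/N}+1/N\big).$$
The first term, divided by $X$, is at most $\Lambda(N^2r^8)^{-1/4}\to0$.

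The errors in the last assertion are at most $\Lambda/\sqrt N=o(r)$. $\square$

**Lemma 8** *On $\Omega$, uniformly for $\delta\ge\delta_1$,*
$$0\le R(\delta)-R(\delta_1)\le2\big(T(\delta)-T(\delta_1)\big),\qquad m(\delta)+\tilde m(\delta)=o(X(\delta_1)).$$

**Proof:** The first claim follows from (16) and $\max|\omega_i|\le\delta_1$. For the second, Lemma 6 gives
$$m(\delta)+\tilde m(\delta)\le3k^2m(\delta_1/2)\le Ck^2\big(\mu(\delta_1/2)+\epsilon^2\big).$$
The Mills ratio bound $\varphi(y)\le(y_++1)\bar\Phi(y)$ implies $\varphi(y)\le\frac x2\bar\Phi(y)+\varphi(\frac x2-1)$ for all real $y$ and $x\ge2$. Hence $\bar R'(x)\ge x\mu(x)-4\varphi(\frac x2-1)$. Integration over $[\delta_1/4,\delta_1]$ gives $X(\delta_1)\ge c\,\delta_1^2\mu(\delta_1/2)$, the Gaussian tail being absorbed by $r^3$. Since $k^2=o(\delta_1^2)$ and $k^2\epsilon^2=o(r^3)$, the claim follows. $\square$

## 6 Asymptotic behaviour

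Write $M=m$ for the plain rule and $M=\tilde m$ for the smoothed rule. Put $r_N=N^{-1/4}\log^BN$ in the first case and $r_N=N^{-1/3}\log^BN$ in the second. We shall show that, for $\max(\rho,r_N)\le r\to0$,
$$\mathcal E=aL\Delta^2+o(r^3L),\qquad\text{where }\Delta=\rho-\gamma a. \tag{18}$$
The proof shows that the criterion acts as if the noise variance were $1+\Delta$.

By passing to subsequences, we may assume that $a/r$ either tends to zero or is bounded away from zero.

### 6.1 Comparison of two thresholds

We work on $\Omega$. Let $\hat\delta$ be the selected threshold, and put
$$\bar\delta=\min(\hat\delta,\delta_1),\qquad \zeta=T(\hat\delta)-T(\bar\delta)\ge0 .$$
Let $\delta'\le\delta_1$ be a deterministic threshold with $\mu(\delta')=a+o(r)$ and $\bar R(\delta')=\rho+o(r)$. It is admissible. By (1) and Lemma 7,
$$\lambda:=\frac{T(\delta')}{g(M(\delta'))}=1+\rho+o(r),\qquad \lambda g'(M(\delta'))=-2-2\Delta+o(r).$$
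Put $D=M(\hat\delta)-M(\delta')$. Minimality of $\hat\delta$ and Taylor's formula give
$$T(\hat\delta)-T(\delta')\le\lambda\big[g(M(\hat\delta))-g(M(\delta'))\big]\le(-2-2\Delta+o(r))D+\lambda\Gamma D^2 .$$
Let $d=\mu(\bar\delta)-\mu(\delta')$. By Lemmas 7 and 8, $D=d+o(X(\bar\delta)+X(\delta'))$. Since $|D|,|d|\le1$, the squares $D^2$ and $d^2$ differ by an error of the same kind. Using Lemma 7 for $T$, and then (1), we arrive at
$$\zeta+\bar R(\bar\delta)-\bar R(\delta')+2\Delta d\le o(r)|d|+\lambda\Gamma d^2+o\big(X(\bar\delta)+X(\delta')\big). \tag{19}$$

### 6.2 A first bound

Take $\delta'=\delta_0$ and write $X=X(\bar\delta)$. We claim that $\lambda\Gamma d^2\le(1-c)X$. There are two cases.

1. $|d|\le r^{1/3}$. Then $d^2=o(X)$ by (11).
2. $|d|>r^{1/3}$. Then $d>0$, since $d\ge-a$, and $\mu_0(\bar\delta)\ge d-Cr$. Lemma 5 and (14) give
$$X\ge R_0(\bar\delta)-r\ge(\theta(u_0)-o(1))\,d^2 .$$
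The claim now follows from (13).

With (9), inequality (19) becomes $X+\zeta\le C(r|d|+r^3)$. Insert (11) and use $rL\to0$ to obtain
$$X+\zeta\le C(r^2La+r^3). \tag{20}$$
If $a=o(r)$, the right side is $o(r^3L)$. Lemmas 7 and 8 then show that
$$R(\hat\delta)-R(\delta_0)=aL\Delta^2+o(r^3L)\quad\text{on }\Omega, \tag{21}$$
because both sides are $o(r^3L)$.

### 6.3 Location of the minimum

Now let $a/r$ be bounded away from zero. By (20) and (10), $t=\bar\delta-\delta_0$ is $O(r\sqrt L)$. Hence $\hat\delta=\bar\delta$ and $\zeta=0$.

Apply (19) again, with $\delta'=\delta_0+\Delta\sqrt L$. By Lemma 3, this choice meets the requirements of Section 6.1, and $d=O(r^2L)$. The right side of (19) is then $o(r^3L)$. By the same lemma, the left side equals
$$a(t-\Delta\sqrt L)^2+o(r^3L).$$
Therefore $t=\Delta\sqrt L+o(r\sqrt L)$. Lemmas 3 and 7 give (21) in this case as well.

### 6.4 Taking expectations

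The threshold $\delta''=1+\max|\omega_i|$ is always admissible, since $m(\delta'')\le\nu(1)\le Cr$. So $T(\hat\delta)\le(\max g/\min g)\,\delta''^2$. Together with $R\le2T+2\max\omega_i^2$, this shows that $R(\hat\delta)$ and $R(\delta_0)$ have second moments $O(\log^2N)$, uniformly in the signal.

By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes $O(N^{-5}\log N)$ to their expectations. Now (21) and (9) prove (18).

### 6.5 The quotient of expectations

The analysis in [10] replaces the expected GCV function by $\bar T/(1-\mu)^2$. Let $\tilde\delta$ minimise this quotient over all of $(0,\infty]$.

For $0<\delta<\delta^*$ we have $p>\delta\mu$. Writing $Y$ for the left side of (5), we find
$$p\bar T=pY+p\delta^2\mu>\delta\mu(Y+\delta p)\ge\delta\mu(1-\mu).$$
This says that the quotient is strictly decreasing on $(0,\delta^*)$. Thus $\tilde\delta\ge\delta^*$, and no restriction on the thresholds is needed.

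Sections 6.1–6.3 now apply with $r=\rho$, with $\delta_1=\infty$, and with $R,T,M$ replaced by $\bar R,\bar T,\mu$. Section 5 is not used, so (18) holds for $\tilde\delta$ with $\gamma=1$, whatever $N$ is.

### 6.6 Conclusion

Define
$$\kappa(\gamma)=2\max_{0\le\alpha\le1}\alpha(1-\gamma\alpha)^2 .$$
For $\gamma\ge1/3$ this equals $\max\big(\frac8{27\gamma},\,2(\gamma-1)^2\big)$. In particular
$$\kappa(1)=\tfrac8{27},\qquad \kappa(\tfrac43)=\tfrac29,\qquad \kappa(0)=\kappa(2)=2 .$$

By (9), the right side of (18) is at most $(\kappa(\gamma)+o(1))\,r^3\log(1/r)$. We apply this with $r=\max(\rho,r_N)$. It holds along every sequence with $N\to\infty$ and $\rho\to0$, so it is uniform. For sharpness, apply (18) with $r=2q$ to the signals of Lemma 4, using the maximising $\alpha$. This establishes:

**Theorem 1** *Let $g$ and $u_0$ satisfy the conditions of Section 4.1, and let $\eta>0$. There are $\rho_0>0$ and $N_0$ such that, for all $N\ge N_0$ and all $(v,\sigma)$ with $\rho\le\rho_0$,*
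$$\mathcal E\le(\kappa(\gamma)+\eta)\,\rho^3\log\frac1\rho+\begin{cases}N^{-3/4}(\log N)^{3B+2}&\text{for the plain rule,}\\ N^{-1}(\log N)^{3B+2}&\text{for the smoothed rule.}\end{cases}$$
*Here $B$ is an absolute constant, and the first term is zero if $\rho=0$. If $\rho\to0$ with $\rho\ge r_N$, the second term can be omitted. For every $q\to0$ with $q\ge r_N$, there are signals with $\rho\sim q$ and $\mathcal E\sim\kappa(\gamma)\rho^3\log(1/\rho)$.*

**Corollary 1** *As $\rho\downarrow0$, uniformly in $N$ and in the signal,*
$$\frac{\bar R(\tilde\delta)}{\bar R(\delta^*)}\le1+\Big(\frac8{27}+o(1)\Big)\rho^2\log\frac1\rho .$$
*The signals of Lemma 4 with $\alpha=1/3$ attain the constant.*

## 7 A lower bound for all rules

Let $\hat\delta$ now be an arbitrary rule. Take $q\to0$ with $q\ge N^{-1/3}\log^BN$. Let $s$ be the spike signal of level $q$, with $\sigma=1$, and put $r=2q$. Unless stated otherwise, $R,T,\mu,\rho,a,\delta_0$ refer to this signal. By Lemma 4, $a\sim\rho\sim q$, so Lemma 3 applies.

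### 7.1 Two models for the same data

Fix $\beta>0$ and put $b=\beta a$. We compare the spike model with the model
$$v=s+\sqrt b\,\xi,\qquad \xi\sim\mathcal N(0,I),\qquad \sigma^2=1-b .$$
After averaging over $\xi$, the data have the same law in both models, namely $w=s+\omega$ with $\omega\sim\mathcal N(0,I)$.

In the second model, $v$ given $w$ has law $\mathcal N(s+b\omega,\,b(1-b)I)$. The conditional mean square error of a threshold $\delta$ is therefore
$$\frac1N\|w_\delta-s-b\omega\|^2+b(1-b)=(1-b)R(\delta)+bT(\delta)+b(1-b)\Big(1-\frac{\|\omega\|^2}N\Big).$$
The last term has mean zero and does not depend on $\delta$. Put $J=(1-b)R+bT$. By (1), its expectation at a fixed threshold is $\bar J=\bar R+b(1-2\mu)$.

Let $E_0$ be the excess error of the rule in the spike model. Let $E_1$ be its excess error in the second model, not divided by $\sigma^2$, and averaged over $\xi$. For each $\xi$, the best fixed threshold is at least as good as $\delta_0-b\sqrt L$. Lemma 3 gives $\bar J(\delta_0-b\sqrt L)=\bar J(\delta_0)-ab^2L+o(r^3L)$. Hence
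$$E_0=\mathrm E[R(\hat\delta)-R(\delta_0)],\qquad E_1\ge\mathrm E[J(\hat\delta)-J(\delta_0)]+ab^2L-o(r^3L). \tag{22}$$

### 7.2 No threshold serves both models

Fix $\chi\in(0,1)$ and put $J_\chi=(1-\chi)R+\chi J$. We claim that on $\Omega$
$$\inf_{\delta\ge0}J_\chi(\delta)-J_\chi(\delta_0)\ge-\chi^2ab^2L-o(r^3L). \tag{23}$$
By (16), $J_\chi$ is nondecreasing beyond $\delta_1$, so we may take $\delta\le\delta_1$. With $d=\mu(\delta)-a$ and $X=X(\delta)$, Lemma 7 gives
$$J_\chi(\delta)-J_\chi(\delta_0)=\bar R(\delta)-\rho-2\chi bd+o(X).$$
By (11), this is at least $X/2-Cr^3L$. It is thus nonnegative unless $X=O(r^3L)$.

In the latter case, (10) gives $t=\delta-\delta_0=O(r\sqrt L)$. By Lemma 3, the expression then equals $at^2+2\chi ab\sqrt L\,t+o(r^3L)$. Minimising over $t$ proves (23).

Outside $\Omega$ we use $J_\chi\ge0$, together with the second moment bound $O(\log^2N)$ for $J_\chi(\delta_0)$. This costs only $o(r^3L)$. Combining (22) and (23), we get
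$$(1-\chi)E_0+\chi E_1\ge\big(\chi(1-\chi)\beta^2-o(1)\big)\,a^3L. \tag{24}$$

Suppose now that $E_0\le((\gamma-1)^2+o(1))\,a^3L$ for some $\gamma\ge1$. Choose $\beta=3\gamma-1$ and $\chi=(\gamma-1)/\beta$. If $\gamma=1$, let $\chi\downarrow0$ after $N\to\infty$ instead. Then (24) gives
$$E_1\ge\big((\beta-\gamma+1)^2-o(1)\big)a^3L=(4\gamma^2-o(1))\,a^3L. \tag{25}$$

### 7.3 Back to a deterministic signal

The event $\|\xi\|^2>(1+N^{-1/4})N$ has probability at most $e^{-c\sqrt N}$. Since $w_{\delta i}$ lies between $0$ and $w_i$, we have $(w_{\delta i}-v_i)^2\le v_i^2+(w_i-v_i)^2$ for every threshold. The mean square error thus has a second moment that is polynomial in $N$, and this event contributes at most $o(r^3L)$ to $E_1$.

So there is a fixed $\xi$ with $\|\xi\|^2\le(1+N^{-1/4})N$ for which the excess error is at least the right side of (25). Dividing by $\sigma^2<1$ only increases it.

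Let $\rho_1$ be the value of $\rho$ for this pair $(v,\sigma)$. Using the threshold $\sigma\sqrt L$, we find
$$\rho_1\le R_0(\sqrt L)+\frac{b\|\xi\|^2}{N\sigma^2}+\frac{N_1}N(1+L)=(3\gamma+o(1))\,a .$$
The spikes still exceed $N/2$. Monotonicity of the risk and Lemma 4 therefore give $\rho_1\ge(1-o(1))q$. It follows that
$$\rho_1^3\log(1/\rho_1)\le\big(\tfrac{27}2\gamma^3+o(1)\big)a^3L .$$
The ratio of the right side of (25) to this bound tends to $8/(27\gamma)$.

### 7.4 Conclusion

This proves part 1 of the next theorem. For part 2, take the spike signal at those $N$ where its excess error exceeds $\frac29\rho^3\log(1/\rho)$. At the remaining $N$, apply part 1 with $\gamma=4/3$.

**Theorem 2** *Let $q\to0$ with $q\ge N^{-1/3}\log^BN$, and consider any sequence of rules.*

1. *Let $\gamma\ge1$. Suppose that $\mathcal E\le(2(\gamma-1)^2+o(1))\,\rho^3\log(1/\rho)$ on the spike signals of level $q$. Then there are pairs $(v,\sigma)$ with $q/2\le\rho\le(3\gamma+1)q$ and*
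$$\mathcal E\ge\Big(\frac8{27\gamma}-o(1)\Big)\rho^3\log\frac1\rho .$$
2. *In every case, there are pairs $(v,\sigma)$ with $q/2\le\rho\le5q$ and*
$$\mathcal E\ge\Big(\frac29-o(1)\Big)\rho^3\log\frac1\rho .$$

The rules in this theorem may even depend on $q$. Letting $q$ tend to zero slowly, we see that no rule satisfies the inequality of Theorem 1 with a leading constant below $2/9$, even with an arbitrary remainder that vanishes as $N\to\infty$. The cubic criterion is thus second-order minimax.

Part 1 also gives GCV an optimality property of its own. By (18), its excess error on spike signals with $q\ge r_N$ is $o(\rho^3\log(1/\rho))$. Among all rules with this property, its worst-case constant $8/27$ is the smallest possible. More generally, the criteria with $1\le\gamma\le4/3$ attain the whole trade-off in part 1.

## 8 Computational aspects

The plain cubic rule needs the same quantities as GCV:

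1. Compute the wavelet coefficients and sort their absolute values.
2. At each of these values, obtain $T$ and $m$ from cumulative sums.
3. Among the values with $m\le0.3$, minimise $T/(1-\frac23m)^3$.
4. Apply this threshold and invert the transform.

Between consecutive absolute values, $m$ is constant and $T$ is nondecreasing. Step 3 therefore finds the exact minimum. The selection takes $O(N\log N)$ operations.

## 9 Discussion

The term $\rho^3\log(1/\rho)$ is due to the unknown variance. If $\sigma$ is known, one can minimise $T+2\sigma^2M$ over the admissible thresholds. Then (19) holds with $\Delta=0$ and with only its last term on the right. This gives $X+\zeta=O(r^3)$ and $\mathcal E=O(r^3)$, which is of smaller order.

Without $\sigma$, identity (6) splits $\rho$ into two parts. The part $a$ is visible, because it counts the surviving coefficients. The part $\rho-a$ comes from signal below the threshold, which may be indistinguishable from noise. GCV treats this part as noise, since $\Delta=\rho-a$ for $\gamma=1$. The cubic criterion acts as if an amount $a/3$ of it were signal, and this balances the two worst cases $a=\rho$ and $a=\rho/4$.

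The results have limits. They concern one soft threshold in Gaussian white noise, and the lower bound does not cover other estimators of the signal. The constants are limits as $\rho\to0$, and we make no claim about the gain at a given sample size. We have not shown that the remainder terms in Theorem 1 are sharp. For $\rho$ below $r_N$, they are all that the theorem provides.
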